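# Identification Limits and Minimax Rates for a Hybrid Functional Quantile Model with Finitely Many Readings per Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Zhang and Zhang (2018) studied quantile regression on a fully observed curve and on scalar covariates with varying coefficients, and suggested an extension to sparsely observed curves. We show that under their conditions no fixed number $N$ of readings per curve identifies the model. For one fixed distribution of bounded covariates, every regular model with independent errors and a nonzero slope has a heteroscedastic counterpart with different coefficients that generates the same data. This holds even if the readings are noiseless and chosen adaptively. For bounded covariates and coefficients, curves in a Hölder–Zygmund ball of order $\gamma$, and error densities that have $s$ bounded derivatives and are bounded below at the quantile, the largest undetectable change in the quantile function has exact order $N^{-(s+1)(\gamma+1)}$. When the covariance decays like $j^{-2\gamma-1}$ in the cosine basis and the coefficients are smooth enough, we also determine the minimax rate for all sample sizes and all $N$, including its logarithmic factor. Independent uniform sampling times attain it.

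**Key words and phrases:** *Functional data analysis, quantile regression, varying coefficient, sparse design, partial identification, minimax lower bound.*

**AMS Subject Classifications:** *Primary* **62G08**, *Secondary* **62C20**, **62R10**.

**Short title:** *Quantile Regression with Finitely Many Readings per Curve*

## 1 Introduction

Spectra and growth records enter regression models as curves, although each is read at only finitely many points. For mean regression the cost of this is well understood. Hall and Horowitz (2007) considered fully observed curves whose covariance eigenvalues decay like $j^{-\beta_1}$, with slope coefficients decaying like $j^{-\beta_2}$, and obtained the minimax rate $n^{-(2\beta_2-1)/(\beta_1+2\beta_2)}$. Yao et al. (2005b) showed that a few readings at random times suffice for consistency, because the normal equations involve only two time points at once. Zhou et al. (2023) and Yan and Yao (2026a, b) studied the passage from sparse to dense designs. The last of these papers places the transition at about $n^{\beta_1/(\beta_1+2\beta_2)}$ readings per curve.

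Conditional quantiles given a curve were studied by Cardot et al. (2005) and Chen and Müller (2012). Kato (2012) proved the optimal slope rate on grids whose mesh shrinks fast enough with $n$. Li et al. (2016) and Qin et al. (2026) proposed procedures for noisy functional covariates. Ding, Zhang and Zhang (2018), hereafter DZZ, considered the hybrid model

$$Y=\alpha_0(U)+X^\top\alpha(U)+\int_0^1\beta(t)Z(t)\,dt+\varepsilon,\qquad \Pr(\varepsilon\le0\mid X,U,Z)=\tau. \tag{1}$$

They obtained the Hall–Horowitz rate for $\beta$ and asymptotic normality for the varying coefficients. Remark 1 in their Section 2.2 suggests that sparse curves might be handled by the principal component method of Yao et al. (2005a). The works above do not decide whether (1) is then identified.

We prove three results, under conditions stated in Section 3. The curves lie in a Hölder–Zygmund ball of order $\gamma=(\beta_1-1)/2$, and the conditional error density has $s$ bounded derivatives. DZZ have $s=1$.

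1. For a fixed covariate distribution meeting the conditions of DZZ, identification fails for every $N$, at every nonzero slope, and for every way of choosing the $N$ readings.
2. The largest undetectable change in the quantile function has order $N^{-(s+1)(\gamma+1)}$. The upper bound uses uniform random times and needs no condition on the covariance.
3. Over sufficiently smooth classes defined by the cosine basis, sampling adds a term of exact order $\{N^{2\gamma+1}\min(N,\log n)\}^{-(s+1)/2}$ to the minimax root mean squared prediction error. This gives a necessary and sufficient number of readings for the slope rate of DZZ.

The exponent $\gamma+1$ is familiar from numerical integration. From $N$ values of a $\gamma$-smooth function, its integral can be computed with error $N^{-\gamma}$ deterministically, $N^{-\gamma-1/2}$ by Monte Carlo (Bakhvalov, 1959), and $N^{-\gamma-1}$ on a quantum computer (Novak, 2001). Identification follows the third rate. Like quantum query complexity (Nayak and Wu, 1999; Beals et al., 2001), it is governed by polynomials of degree $O(N)$ in the function values.

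From that literature we borrow disjoint bumps with random signs, interpolation as a control variate, and the fact that a decision tree of depth $N$ has degree at most $N$. Oscillating perturbations are standard in deconvolution (Fan, 1991). Our estimator combines a corrected quantile score (Wang et al., 2012), unbiased estimation of an approximating polynomial (Lepski et al., 1999), and robust comparisons on a net (Birgé, 2006; Lugosi and Mendelson, 2020).

Section 2 describes the sampling schemes and the estimator. Section 3 states the theorems, and Section 4 presents the example behind the lower bounds. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model and Estimation

### 2.1 Model

Fix $\tau\in(0,1)$ and let $X\in\mathbb R^p$. Put $W=(X,U,Z)$ and $\tilde X=(1,X^\top)^\top$. The inner product and norm of $L^2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a pair $g=(a,b)$ of functions on $[0,1]$, with $a$ taking values in $\mathbb R^{p+1}$, write

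$$g(W)=\tilde X^\top a(U)+\langle b,Z\rangle .$$

A law $P$ of $(Y,W)$ obeying (1) has parameter $g_P=(a_P,\beta_P)$, where $a_P=(\alpha_0,\alpha^\top)^\top$. The prediction norm is $\|g\|_P^2=\mathrm E_Pg(W)^2$. As in the simulations of DZZ, let $\phi_1=1$ and $\phi_j(t)=\sqrt2\cos\{(j-1)\pi t\}$ for $j\ge2$. Define

$$|g|_*^2=\|a\|^2+\sum_{j\ge1}j^{-\beta_1}\langle b,\phi_j\rangle^2 .$$

There are $n$ independent subjects, and all $(Y_i,X_i,U_i)$ are observed. An *$N$-point rule* reads values $Z_i(t)$ one at a time, at most $N$ from each curve. Each choice of $(i,t)$ may depend on everything seen so far and on an independent random seed. The *record* consists of everything seen. *Uniform sampling* is the rule whose times are independent and uniform on $[0,1]$, independently of the subjects.

### 2.2 Estimation

Consider uniform sampling with $N\ge3$. The quantile score $I\{Y\le g(W)\}-\tau$ cannot be computed from the record, so we construct a nearly unbiased substitute. For each subject, form three groups of $d=\lfloor N/3\rfloor$ times. Let $B_1$ bound $\|b\|_\infty$ and $|g(W)|$ for all candidates $g$.

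The first group gives a rough reconstruction. Put $k=\lfloor\gamma\rfloor+1$. Call a dyadic interval *full* if each of its $2k$ equal parts contains a time from this group. For each $t$, take the shortest full interval containing $t$, and let $h(t)$ be its length. Interpolate $Z$ by a polynomial of degree at most $k-1$ at the earliest such time in each odd-numbered part, and let $\tilde Z(t)$ be its value at $t$. If there is no such interval, set $\tilde Z(t)=0$ and $h(t)=1$.

Lemma A.2 gives constants $C_1,C_2$ such that

$$|Z(t)-\tilde Z(t)|\le C_1h(t)^\gamma,\qquad \mathrm E\,h(t)^{2\gamma}\le C_2N^{-2\gamma}. \tag{2}$$

The event $A=\{\int h^{2\gamma}\le2C_2N^{-2\gamma}\}$ depends only on the first group of times, and $\Pr(A)\ge1/2$. For a tuning parameter $\ell\in(0,d/30]$, set

$$\sigma=B_1C_1(2C_2)^{1/2}N^{-\gamma},\qquad \Omega=(d\ell)^{1/2}/\sigma .$$

The second group, $T_1,\dots,T_d$, corrects the score. Let $\varphi$ be a real even Schwartz function whose Fourier transform takes values in $[0,1]$, vanishes outside $[-1,1]$ and equals one near zero. Put $\Phi(x)=\int_{-\infty}^x\varphi$. With $\tilde g=\tilde X^\top a(U)+\langle b,\tilde Z\rangle$ and $\zeta_l=b(T_l)(Z-\tilde Z)(T_l)$, define

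$$\Psi(g)=\sum_{j=0}^d\frac{\Omega^j}{j!}\,\Phi^{(j)}\{\Omega(\tilde g-Y)\}\binom dj^{-1}\sum_{|S|=j}\prod_{l\in S}\zeta_l\;-\;\tau, \tag{3}$$

where $S$ runs over subsets of $\{1,\dots,d\}$. The third group, $T'_1,\dots,T'_d$, gives an unbiased estimate of $g(W)$:

$$L(g)=\tilde g+d^{-1}\sum_{l=1}^db(T'_l)(Z-\tilde Z)(T'_l).$$

Let $\mathcal G$ be the set of pairs satisfying (H5) and (H6) below. Given $\rho>0$ and an integer $K$, the estimator is computed as follows.

**Step 1:** Choose a maximal $\rho$-separated subset $\mathcal N$ of $(\mathcal G,|\cdot|_*)$.

**Step 2:** For distinct $g,g'\in\mathcal N$, average
$$H(g,g')=1_A\Psi(g)L(g-g')/|g-g'|_*$$
over each of $K$ disjoint blocks of $\lfloor n/K\rfloor$ subjects. Let $\hat H(g,g')$ be a median of these averages.

**Step 3:** Let $\hat g=(\hat a,\hat\beta)$ minimize $\max_{g'\ne g}\hat H(g,g')$ over $\mathcal N$. If $\mathcal N$ has one element, take that element.

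**Remark 1** The estimator serves to show that the lower bounds are sharp. It uses the constants of the model class and an exhaustive search.

### 2.3 Tuning parameter selection

With $s,\beta_1,\beta_2$ as in Section 3, put

$$r=\beta_2+\gamma,\qquad \kappa=\frac{2\beta_2-1}{2r},\qquad \nu=\frac{r}{2(2r+1)(s+1)(\gamma+1)} .$$

Then $2r+1=\beta_1+2\beta_2$. For $n\ge3$ define

$$\delta_{n,N}=\{N^{\beta_1}\min(N,\log n)\}^{-(s+1)/2},\qquad \rho_{n,N}=n^{-r/(2r+1)}+\delta_{n,N}, \tag{4}$$

and let $\delta_{\infty,N}=N^{-(s+1)(\gamma+1)}$. We use

$$\rho=\rho_{n,N},\qquad \ell=\min\Big(\frac d{30},\frac{\nu\log n}{2e}\Big),\qquad K=\lceil16\log|\mathcal N|+8\log n\rceil. \tag{5}$$

If $N<3$ or $K>n/2$, we take $\hat g=0$.

## 3 Asymptotic Properties

Fix an integer $s\ge1$ and numbers $\beta_1=2\gamma+1>1$, $\beta_2>(s\beta_1+1)/2$ and $q\ge r$. Write $F(\cdot\mid W)$ and $f(\cdot\mid W)$ for the conditional distribution function and density of $\varepsilon$. Let $\mathcal P(B)$ be the set of laws obeying (1) and the following conditions.

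**(H1)** $U$ has a density on $[0,1]$ between $B^{-1}$ and $B$. Also $|X|\le B$, the eigenvalues of $\mathrm E(\tilde X\tilde X^\top\mid U)$ are at least $B^{-1}$, and $\mathrm E\{Z(t)\mid X,U\}=0$.

**(H2)** Almost surely, $Z$ is continuous, $\|Z\|_\infty\le B$, and on every interval $J\subset[0,1]$ it is uniformly within $B|J|^\gamma$ of a polynomial of degree at most $\lfloor\gamma\rfloor$.

**(H3)** $f(0\mid W)\ge B^{-1}$, and $f(\cdot\mid W)$ and its first $s$ derivatives are continuous and bounded by $B$.

**(H4)** $B^{-1}|(0,b)|_*^2\le\mathrm E\langle b,Z\rangle^2\le B|(0,b)|_*^2$ for all $b\in L^2[0,1]$.

**(H5)** $|\langle\beta_P,\phi_j\rangle|\le Bj^{-\beta_2}$ for all $j$.

**(H6)** Each component of $a_P$ lies in the Hölder ball of order $q$ and radius $B$.

We take $B$ large enough, depending only on $\tau,p,s,\beta_1$. Constants $c,C$, and those implied by $\asymp$, may depend on the fixed parameters but never on $n$ or $N$.

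**Remark 2** Condition (H2) is a Hölder condition, in Zygmund's form when $\gamma$ is an integer. It excludes Gaussian curves. Condition (H4) is the link condition of Cardot and Johannes (2010). For $s=1$, the restrictions on $\beta_2$ and $q$ are weaker than those in C6 and C7 of DZZ.

All our lower bounds use the single covariate law $Q$ of Section 4. By Lemma A.4, the laws involved satisfy C1, C3–C5 and C9–C11 of DZZ, with the density lower bound in C3 understood near zero. They satisfy C6 and C7 when $\beta_2$ and $q$ are as large as those conditions require.

**Theorem 1.** *Let $P_0\in\mathcal P(B/2)$ have covariate law $Q$, an error independent of $W$, and a nonzero slope. There is $c>0$, depending also on $P_0$, with the following property. For every $N\ge1$ there is $P_1\in\mathcal P(B)$, with covariate law $Q$, such that:*

*(i) for every sample size and every $N$-point rule, the record has the same distribution under $P_0$ and $P_1$;*

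*(ii) with $\delta=\delta_{\infty,N}$, for every component $j$ and every $u$,*

$$\mathrm E\langle\beta_{P_1}-\beta_{P_0},Z\rangle^2\ge c\delta^2,\quad \|\beta_{P_1}-\beta_{P_0}\|^2\ge c\delta^{2\kappa},\quad |a_{P_1,j}(u)-a_{P_0,j}(u)|\ge c\delta. \tag{6}$$

**Theorem 2.** *Let $P$ and $P'$ obey (1), (H2) and (H3), with $X$, the slopes and the varying coefficients bounded by a fixed constant. Suppose that one subject's record has the same distribution under $P$ and $P'$, for uniform sampling with $N\ge3$. Then*

$$\|g_P-g_{P'}\|_P\le C\delta_{\infty,N}.$$

*If also $P,P'\in\mathcal P(B)$, then $\|a_P-a_{P'}\|\le C\delta_{\infty,N}$ and $\|\beta_P-\beta_{P'}\|^2\le C\delta_{\infty,N}^{2\kappa}$.*

**Theorem 3.** *For all $n\ge3$ and $N\ge1$,*

$$\inf\sup_{P\in\mathcal P(B)}\mathrm E\|\hat g-g_P\|_P^2\asymp\rho_{n,N}^2,\qquad \inf\sup_{P\in\mathcal P(B)}\mathrm E\|\hat\beta-\beta_P\|^2\asymp n^{-\frac{2\beta_2-1}{\beta_1+2\beta_2}}+\delta_{n,N}^{2\kappa}. \tag{7}$$

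*The infima run over all $N$-point rules and all estimators. Uniform sampling with the estimator of Section 2 attains both rates. Moreover, for every $j$ and $u$,*

$$\inf\sup_{P\in\mathcal P(B)}\Pr\{|\hat a_j(u)-a_{P,j}(u)|\ge c\delta_{n,N}\}\ge1/4. \tag{8}$$

**Remark 3** By (7), the slope rate in Theorem 1 of DZZ is attainable over $\mathcal P(B)$ if and only if

$$N\gtrsim N^*=\Big(n^{\frac{2r}{(s+1)(2r+1)}}\big/\log n\Big)^{1/\beta_1}.$$

By (8) with $s=1$, the accuracy $n^{-2/5}$ given by their Theorem 2 cannot hold uniformly unless $N^{\beta_1}\log n\gtrsim n^{2/5}$. This is so although $Z$ is independent of $(X,U)$ under $Q$. The lower bounds hold with $Q$ known, so better estimates of the principal components cannot remove them.

**Remark 4** The proof of Theorem 1 gives two further facts. First, (i) still holds if each curve is also revealed in full outside one short interval $J_0$, although the two slopes differ only outside $J_0$. Second, at the cost of a smaller $c$, the conditional quantiles of $P_0$ and $P_1$ can be made equal at all levels outside any given neighbourhood of $\tau$. Assuming (1) at finitely many further levels therefore does not restore identification.

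## 4 An Example

Let $\psi\ge0$ be a smooth function with compact support in $(0,1)$ and integral one. With independent fair signs $\eta_{lv}$, define a function of period two by

$$G(t)=\sum_{l\ge0}2^{-l\gamma}\sum_{v=0}^{2^{l+1}-1}\eta_{lv}\,\psi(2^lt-v),\qquad 0\le t<2.$$

Rudin (1959, Theorem I) gives fixed signs $\iota_j$ such that $|\sum_{j=1}^m\iota_je^{ijx}|\le5\sqrt m$ for all $m$ and all real $x$. Let $\theta$ and $\theta'$ be uniform on $[0,2)$ and $[0,2\pi)$, independent of each other and of $G$. For a small constant $c_Z>0$, set

$$Z(t)=c_Z\{G(\theta+t)+G(\theta-t)\}+\sqrt2\sum_{j\ge1}j^{-\beta_1/2}\iota_j\cos(j\theta')\phi_j(t). \tag{9}$$

Under $Q$, the variables $U$, $X$ and $Z$ are independent, $U$ is uniform on $[0,1]$, $X$ is uniform on $[-1,1]^p$, and $Z$ is given by (9). The first term in (9) supplies independent local features at every scale. The second provides the eigenvalue spacing required by DZZ.

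The mechanism is simplest for the slope $\beta\equiv1$. Select $4N$ bumps of a common width of order $1/N$. They contribute $R=w\sum_v\eta_v$ to the regression function, where $w\asymp N^{-\gamma-1}$. At the frequency $\omega=\pi/(2w)$,

$$e^{-i\omega R}=\prod_v\eta_v .$$

This product averages to zero as long as one sign is unread. A term proportional to $\cos[\omega\{y-g(W)\}]$ in the conditional distribution function is therefore invisible. Yet the cosine equals one at $y=g(W)$, so the term moves the quantile. Condition (H3) allows an amplitude of order $\omega^{-s-1}$. For a general slope the bumps have unequal weights, and Lemma A.5 restores exact cancellation.

For illustration take $s=1$, $\beta_1=2$ and $\beta_2=12$, which satisfy C5 and C6 of DZZ. Then $N^*=n^{25/104}(\log n)^{-1/2}$, and Theorem 3 gives Table 1.

Table 1: Minimax root mean squared prediction error.

| Readings per curve | Rate |
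|---|---|
| $N\le\log n$ | $N^{-3}$ |
| $\log n\le N\le N^*$ | $(N^2\log n)^{-1}$ |
| $N\ge N^*$ | $n^{-25/52}$ |

For these exponents, the mean regression transition of Yan and Yao (2026b) is $n^{1/13}$. The sufficient condition of Kato (2012) asks for $N\gtrsim n$, for arbitrary deterministic grids and an unknown eigenbasis. Both results are proved under assumptions different from ours.

## 5 Conclusion

Two random readings per curve identify a functional mean regression, whereas no fixed number identifies the hybrid quantile model under the conditions of DZZ. For uniformly smooth curves we have found the exact order of this failure, and over the classes (H1)–(H6) the minimax rate for all $n$ and $N$. We have not treated unbounded curves, or finite-sample upper bounds when smoothness is measured in an unknown eigenbasis.

## Appendix

Lemmas A.1–A.3 prepare the upper bounds, and Lemmas A.4–A.6 the lower bounds. Write

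$$\Gamma_P(g,g')=\mathrm E_P\big[\{F(g(W)-g_P(W)\mid W)-\tau\}\,g'(W)\big].$$

**Lemma A.1.**

*(a) For $P\in\mathcal P(B)$, $\|g\|_P\asymp|g|_*$.*

*(b) If $|\langle b,\phi_j\rangle|\le2Bj^{-\beta_2}$ for all $j$, then $\|b\|^2\le C|(0,b)|_*^{2\kappa}$.*

*(c) For $0<\rho\le2$, every $\rho$-separated subset of $\mathcal G$ has at most $\exp(C\rho^{-1/r})$ elements.*

*(d) Under (H3), if $|g(W)|$ and $|g_P(W)|$ are at most $B_1$, then*

$$|\Gamma_P(g,g')|\le B\|g-g_P\|_P\|g'\|_P,\qquad \Gamma_P(g,g-g_P)\ge c\|g-g_P\|_P^2 .$$

*Proof.* (a) The two terms of $g(W)$ are orthogonal by (H1). Apply (H1) to the first and (H4) to the second.

(b) For $x>0$, splitting the series at $j=x$ gives $\|b\|^2\le x^{\beta_1}|(0,b)|_*^2+Cx^{1-2\beta_2}$. Take $x=|(0,b)|_*^{-1/r}$.

(c) After rescaling $\rho$, it suffices to cover $\mathcal G$ by $\exp(C\rho^{-1/r})$ balls of radius $C\rho$. A Hölder ball of order $q\ge r$ has sup-norm entropy at most $C\rho^{-1/q}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

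For the slope, the block $(j^{-\beta_1/2}\langle b,\phi_j\rangle)_{2^l\le j<2^{l+1}}$ lies in a Euclidean ball of radius $C2^{-lr}$. Let $l_0\ge0$ be the least integer with $2^{-l_0r}\le\rho$. Discard the blocks with $l>l_0$, and cover block $l\le l_0$ with accuracy $2^{-l_0r}2^{l-l_0}$. The total error is at most $C\rho$. The entropy is at most $C\sum_{l\le l_0}2^l(1+l_0-l)\le C\rho^{-1/r}$.

(d) We have $|F(x\mid W)-\tau|\le B|x|$, and $f(x\mid W)\ge1/(2B)$ for $|x|\le1/(2B^2)$. By monotonicity, $x\{F(x\mid W)-\tau\}\ge cx^2$ for $|x|\le2B_1$. ∎

**Lemma A.2.** *Under (H2) and uniform sampling with $N\ge3$, (2) holds.*

*Proof.* In a full interval $J$, the $k$ nodes are at least $|J|/(2k)$ apart. Each Lagrange basis polynomial is thus bounded by $(2k)^{k-1}$ on $J$. This gives the first bound, with $C_1=B\{1+k(2k)^{k-1}\}$.

If $h(t)>2^{-l-1}$, the dyadic interval of length $2^{-l-1}$ containing $t$ is not full. Hence

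$$\mathrm E\,h(t)^{2\gamma}\le\sum_{l\ge0}2^{-2l\gamma}\,2k\exp\{-d2^{-l}/(4k)\}\le Cd^{-2\gamma}.\qquad∎$$

**Lemma A.3.** *Assume (1), (H2), (H3), uniform sampling with $N\ge3$, and $0<\ell\le d/30$. Let $g=(a,b)$ and $g'=(a',b')$ be bounded, with $\|b\|_\infty\le B_1$. Then*

$$\big|\mathrm E\{1_A\Psi(g)L(g')\}-\Pr(A)\Gamma_P(g,g')\big|\le C\Omega^{-s-1}\|g'\|_P, \tag{10}$$

$$\mathrm E\big[\{1_A\Psi(g)L(g')\}^2\big]\le C(1+\Omega^{-1}e^{e\ell})\big(\|g'\|_P^2+N^{-\beta_1}\|b'\|^2\big). \tag{11}$$

*Proof.* Fourier inversion and Plancherel's identity give $\sup|\Phi^{(j)}|\le1$ and $\int(\Phi^{(j)})^2\le1$ for $j\ge1$.

Condition on $Y$, $W$ and the first group of times, and suppose that $A$ holds. The $\zeta_l$ are then independent and identically distributed. Their mean is $R=g(W)-\tilde g$, and their second moment is at most $\sigma^2$. In particular, $\Omega|R|\le(d\ell)^{1/2}$.

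Let $\mathsf p$ be the Taylor polynomial of degree $d$, at zero, of $x\mapsto\Phi\{\Omega(\tilde g+x-Y)\}$. By (3), $\Psi(g)+\tau$ is symmetric in the $\zeta_l$, is affine in each, and equals $\mathsf p(x)$ when all of them equal $x$. These properties determine it uniquely, so

$$\Psi(g)+\tau=\sum_{j=0}^d\frac{\mathsf p^{(j)}(R)}{j!}\binom dj^{-1}\sum_{|S|=j}\prod_{l\in S}(\zeta_l-R).$$

The products are orthogonal, and the conditional mean is $\mathsf p(R)$. Since $j!\binom dj\ge(d/e)^j$ and $\sigma^2/d=\ell/\Omega^2$, the conditional second moment is at most

$$\sum_{j=0}^d\{\Omega^{-j}\mathsf p^{(j)}(R)\}^2\,\frac{(e\ell)^j}{j!}. \tag{12}$$

Taylor's theorem gives

$$\Omega^{-j}\mathsf p^{(j)}(R)=\Phi^{(j)}[\Omega\{g(W)-Y\}]+\mathsf r_j,\qquad |\mathsf r_j|\le\frac{(d\ell)^{(d+1-j)/2}}{(d+1-j)!}.$$

Thus $|\mathsf r_0|\le(e/\sqrt{30})^{d+1}\le2^{-d}$. Using $d^m/m!\le e^d$ and the binomial theorem,

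$$\sum_{j=0}^d\mathsf r_j^2\frac{(e\ell)^j}{j!}\le e^d\,\frac{\{(1+e)\ell\}^{d+1}}{(d+1)!}\le\Big\{\frac{e^2(1+e)}{30}\Big\}^{d+1}\le1 .$$

Now integrate over $Y$. For $j\ge1$, the mean square of $\Phi^{(j)}[\Omega\{g(W)-Y\}]$ is at most $B/\Omega$. So by (12), given $W$ and the first group, the second moment of $\Psi(g)$ is at most $C(1+\Omega^{-1}e^{e\ell})$.

With $x=g(W)-g_P(W)$, the conditional mean of $\Phi[\Omega\{g(W)-Y\}]$ is

$$\int\varphi(t)F(x-t/\Omega\mid W)\,dt=F(x\mid W)+O(\Omega^{-s-1}),$$

because $\int\varphi=1$, the higher moments of $\varphi$ vanish, and $|F^{(s+1)}|\le B$. Also $2^{-d}\le C\Omega^{-s-1}$, since $\Omega\le CN^{\gamma+1}$.

Given $W$ and the first group, $L(g')$ is independent of $\Psi(g)$. It has mean $g'(W)$ and variance at most $d^{-1}C_1^2\int b'^2h^{2\gamma}$. Multiply the conditional moments, and use (2) and the independence of $A$ and $W$. This gives (10) and (11). ∎

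**Lemma A.4.** *For small enough $c_Z$, the process (9) has the following properties.*

*(a) It has mean zero and satisfies (H2) for some constant.*

*(b) Its covariance has eigenfunctions $\phi_j$ and eigenvalues $\lambda_j\asymp j^{-\beta_1}$. Moreover $\lambda_j-\lambda_{j+1}\ge cj^{-\beta_1-1}$ and $\mathrm E\langle Z,\phi_j\rangle^4\le C\lambda_j^2$.*

*(c) Fix an interval $J_0\subset[0,1]$. For each $M\ge1$ there are a $\sigma$-field $\mathcal F$ and independent fair signs $\eta_1,\dots,\eta_M$, independent of $\mathcal F$, such that*
$$Z=Z^\circ+\sum_{v=1}^M\eta_v\psi_v .$$
*Here $X$, $U$, $Z^\circ$ and the $\psi_v$ are $\mathcal F$-measurable. The $\psi_v$ have disjoint supports in $J_0$ and satisfy $0\le\psi_v\le C$. They have a common nonrandom integral $I_M\asymp M^{-\gamma-1}$, with constants depending on $J_0$.*

*Proof.* (a) Write $Z=\sum_lZ_l$, where $Z_l$ collects level $l$ of $G$ and the terms $2^l\le j<2^{l+1}$ of the second series. Express the products of cosines as exponentials and sum by parts. Rudin's bound then shows that this block of the series is at most $C2^{-l\beta_1/2}2^{l/2}=C2^{-l\gamma}$ on the whole line. Together with Bernstein's inequality for trigonometric polynomials, this gives

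$$\|Z_l\|_\infty\le C2^{-l\gamma},\qquad \|Z_l^{(k)}\|_\infty\le C2^{l(k-\gamma)}.$$

On an interval $J$, replace each $Z_l$ with $2^l\le1/|J|$ by its Taylor polynomial of degree $k-1$, and drop the others. Since $k>\gamma$, the error is at most $C|J|^\gamma$. Each $Z_l$ has mean zero.

(b) Put $\hat G_m=\int_0^2G(t)e^{-i\pi mt}dt$. For integers $m\ge0$,

$$\int_0^1\{G(\theta+t)+G(\theta-t)\}\cos(\pi mt)\,dt=\mathrm{Re}(e^{i\pi m\theta}\hat G_m).$$

Averaging over $\theta$ and $\theta'$ shows that the scores are uncorrelated, with

$$\lambda_j=j^{-\beta_1}+c_Z^2\,\mu(j-1),\qquad \mu(x)=2\sum_{l\ge0}2^{-l\beta_1}|\hat\psi(\pi x2^{-l})|^2,$$

where $\hat\psi$ is the Fourier transform of $\psi$. It is a Schwartz function, so splitting the sum at $2^l=1+x$ gives $\mu(x)\le C(1+x)^{-\beta_1}$ and $|\mu'(x)|\le C(1+x)^{-\beta_1-1}$ for $x\ge0$. The eigenvalue bounds follow for small $c_Z$. The fourth moment bound follows from Khintchine's inequality for $\hat G_m$ and the boundedness of $\cos(j\theta')$.

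(c) Take the least $l$ with $2^l|J_0|\ge M+1$. The arc $\theta+J_0$ contains $M$ dyadic cells of length $2^{-l}$. Use the signs of the first $M$ of them. Let $\mathcal F$ be generated by $X,U,\theta,\theta'$ and the other signs. The selected bumps do not contribute to $G(\theta-t)$ for $t\in[0,1]$, and $I_M=c_Z2^{-l(\gamma+1)}$. ∎

For a function $\mathsf u$ on $\{-1,1\}^M$, write $\mathsf u=\sum_S\hat{\mathsf u}(S)\prod_{v\in S}\eta_v$. Let $\Pi\mathsf u$ be the part of this sum with $|S|\le N$.

**Lemma A.5.** *Let $M=4N$ and $\chi(\eta)=\exp(-i\sum_vx_v\eta_v)$, where the $x_v$ are real and $|\cos x_v|\le1/64$. There are complex functions $h_0,h_1$ on $\{-1,1\}^M$, bounded by $5$ and measurable in $(x_v)$, such that*

$$\Pi h_0=\Pi h_1=0,\qquad h_0+\bar\chi h_1=1 .$$

*Proof.* Since $\chi=\prod_v(\cos x_v-i\eta_v\sin x_v)$, we have $|\hat\chi(S)|\le64^{-M/2}=8^{-M}$ for $|S|\le2N$. Define $\mathsf T\mathsf u=\bar\chi\,\Pi(\chi\Pi\mathsf u)$. Then

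$$\|\mathsf T\mathsf u\|_\infty\le\sum_{|S|,|S'|\le N}|\hat{\mathsf u}(S')|\,|\hat\chi(S\triangle S')|\le2^{-M}\|\mathsf u\|_\infty .$$

So $\mathsf u=\sum_{j\ge0}\mathsf T^j1$ satisfies $\mathsf u-\mathsf T\mathsf u=1$ and $\|\mathsf u-1\|_\infty\le2^{1-M}$. Since $\Pi1=1$ and $\Pi$ has norm at most $2^M$ for the sup norm, $\|\Pi\mathsf u\|_\infty\le3$. Take

$$h_0=\mathsf u-\Pi\mathsf u,\qquad h_1=\chi\Pi\mathsf u-\Pi(\chi\Pi\mathsf u).$$

Both are bounded by $5$ and annihilated by $\Pi$, and $h_0+\bar\chi h_1=\mathsf u-\mathsf T\mathsf u=1$. ∎

**Lemma A.6.** *Let $P_0$ be as in Theorem 1, $N\ge1$ and $3\le n\le\infty$. There is $P_1\in\mathcal P(B)$, with covariate law $Q$, that satisfies (6) with $\delta=\delta_{n,N}$ and has the following property under every $N$-point rule. If $n=\infty$, the two laws of the record agree for every sample size. If $n<\infty$, their total variation distance at sample size $n$ is at most $1/2$. The constants may depend on $P_0$.*

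*Proof.* Let $F_0$ and $f_0$ be the error distribution function and density under $P_0$. Write $g_0=g_{P_0}$ and $\delta=\delta_{n,N}\le1$. Fix $0<z\le1/(4B^2)$. Then $f_0\ge3/(2B)$ on $[-4z,4z]$.

*Step 1: the signs.* The slope $\beta_{P_0}$ is continuous, because $\beta_2>1$. Choose an interval $J_0$ of length at most $1/4$ on which $|\beta_{P_0}/\bar\beta-1|\le1/200$ for some constant $\bar\beta\ne0$. Apply Lemma A.4(c) with $M=4N$, and put

$$w_v=\langle\beta_{P_0},\psi_v\rangle,\qquad w=\bar\beta I_M,\qquad R=\sum_vw_v\eta_v .$$

Then $|w_v/w-1|\le1/200$ and $|w|\asymp N^{-\gamma-1}$. Since $|R|\le C|J_0|$, we can choose $J_0$, independently of $N$, so that $|R|\le z$.

*Step 2: the frequency.* Put $\chi=e^{-i\omega R}$, with $\omega$ chosen as follows.

- If $N<2\log n$, which includes $n=\infty$, let $\omega=\pi/(2|w|)$. Then $|\cos(\omega w_v)|\le\pi/400<1/64$. Take $h_0,h_1$ from Lemma A.5.
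- If $N\ge2\log n$, let $\omega=|w|^{-1}(2\log n/N)^{1/2}$, $h_0=0$ and $h_1=\chi$.

In both cases,

$$h_0+e^{i\omega R}h_1=1,\qquad (1+\omega)^{s+1}\le C/\delta. \tag{13}$$

*Step 3: the new coefficients.* Choose $[t_1,t_1+1/4]\subset[0,1]\setminus J_0$. Let $\Lambda$ be the $k$th derivative of a nonzero smooth function with compact support in $(0,1/4)$. For $m=\delta^{-1/r}\ge1$ and a small constant $c_1>0$, set

$$\Delta(t)=c_1m^{1-\beta_2}\Lambda\{m(t-t_1)\},\qquad g_1=g_0+\big(c_1\delta(1,\dots,1)^\top,\ \Delta\big).$$

The decay of the Fourier transform of $\Lambda$ gives

$$|\langle\Delta,\phi_j\rangle|\le Cc_1(m+j-1)^{-\beta_2}\le Cc_1j^{-\beta_2}.$$

Hence $g_1\in\mathcal G$ for small $c_1$. Also $\|\Delta\|^2=c_1^2\|\Lambda\|^2\delta^{2\kappa}$. With Lemma A.1(a) and (b), this proves (6).

The function $\Delta$ is orthogonal to polynomials of degree less than $k$. By (H2), $|\langle\Delta,Z\rangle|\le Cc_1m^{-\beta_2-\gamma}=Cc_1\delta$. Thus $V=g_1(W)-g_0(W)$ satisfies $|V|\le Cc_1\delta$, which is at most $z$ for small $c_1$. Since $\Delta$ vanishes on $J_0$, both $V$ and $g_1(W)-R$ are $\mathcal F$-measurable.

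*Step 4: the new error law.* Let $\Xi$ be smooth, equal to one on $[-z,z]$ and zero outside $[-2z,2z]$. Put $x=y-g_1(W)+R$, which does not depend on $\eta$. Define

$$D(y)=\{\tau-F_0(V)\}\,\Xi(x)\,\mathrm{Re}\{h_0(\eta)+e^{i\omega x}h_1(\eta)\}.$$

Under $P_1$, let the distribution function of $Y$ given $\mathcal F$ and $\eta$ be

$$F_0\{y-g_0(W)\}+D(y). \tag{14}$$

The function $D$ vanishes unless $|y-g_0(W)|\le4z$. By (13), its derivatives up to order $s+1$ are bounded by $Cc_1$, which we make at most $1/(2B)$. So (14) is a distribution function. Its density is at least $1/B$ at $g_1(W)$, and the density and its first $s$ derivatives are bounded by $B$.

At $y=g_1(W)$ we have $x=R$. By (13), the value of (14) there is $F_0(V)+\tau-F_0(V)=\tau$. All these properties survive conditional averaging given $W$. Therefore $P_1\in\mathcal P(B)$ and $g_{P_1}=g_1$.

*Step 5: the records.* Let $\mathsf t$ be a function of the record with values in $[0,1]$. Change the subjects' laws from $P_0$ to $P_1$ one at a time. For the subject being changed, fix $\mathcal F$ and the response $y$. Fix also the seed and the complete data of all other subjects.

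Each reading of this subject's curve depends on at most one sign. Hence $\{-1,1\}^M$ splits into subcubes, each fixing at most $N$ signs, on which $\mathsf t=\mathsf t(y,\eta)$ is constant. The change in $\mathrm E\,\mathsf t$ is the expectation of

$$\{\tau-F_0(V)\}\int\mathrm{Re}\Big[\Xi'(x)\,\mathrm E_\eta(\mathsf th_0)+\{\Xi'(x)+i\omega\Xi(x)\}e^{i\omega x}\,\mathrm E_\eta(\mathsf th_1)\Big]dy. \tag{15}$$

In the first case of Step 2, $\mathsf t(y,\cdot)$ has degree at most $N$. It is therefore orthogonal to $h_0$ and $h_1$, and (15) is zero.

In the second case, at least $3N$ signs are free on each subcube. Since $0\le\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, the mean of $\chi$ on each subcube has modulus at most $\exp(-3\cdot0.99\log n)\le n^{-2}$. So (15) has absolute value at most $Cc_1\delta(1+\omega)n^{-2}$, which is at most $n^{-2}$ for small $c_1$. Summing over the $n$ subjects completes the proof. ∎

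**Proof of Theorem 1.** Apply Lemma A.6 with $n=\infty$. For Remark 4, observe that $Z$ outside $J_0$ is $\mathcal F$-measurable, and that $z$ may be taken arbitrarily small. ∎

**Proof of Theorem 2.** Put $g'=g_P-g_{P'}=(a',b')$. Under either law,

$$\mathrm E\,g'(W)^2=\mathrm E\prod_{l=1}^2\{\tilde X^\top a'(U)+b'(T_l)Z(T_l)\}.$$

The right side is determined by the law of the record, so $\|g'\|_P=\|g'\|_{P'}$. Call this common value $x$.

Take $\ell=d/30$, so that $\Omega^{-s-1}\asymp\delta_{\infty,N}$. The statistic $1_A\Psi(g_P)L(g')$ has the same mean under both laws. Since $\Gamma_P(g_P,g')=0$, two applications of (10) give $\Gamma_{P'}(g_P,g')\le C\delta_{\infty,N}\,x$. By Lemma A.1(d), the left side is at least $cx^2$. Hence $x\le C\delta_{\infty,N}$. The remaining claims follow from Lemma A.1(a) and (b). ∎

**Proof of Theorem 3.** *Lower bounds.* Let $P_0$ have covariate law $Q$, slope $\phi_1$, zero varying coefficients, and an independent normal error with variance one and $\tau$th quantile zero. For large $B$, it belongs to $\mathcal P(B/2)$.

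By Lemma A.6, every test between $P_0$ and $P_1$ errs with probability at least $1/4$ under one of them. With (6), this proves (8). It also gives lower bounds $c\delta_{n,N}^2$ and $c\delta_{n,N}^{2\kappa}$ for the two risks in (7).

The other terms follow by the standard argument, as in Hall and Horowitz (2007). Let $m=\lceil n^{1/(2r+1)}\rceil$, and replace the slope of $P_0$ by $\sum_{m<j\le2m}\vartheta_jj^{-\beta_2}\phi_j$ with $\vartheta_j\in\{0,1\}$. Even with complete curves, changing one $\vartheta_j$ gives Kullback–Leibler divergence $n\lambda_jj^{-2\beta_2}/2\le C$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the minimax expected Hamming error for $\vartheta$ is then at least $me^{-C}/4$. The slope risk is thus at least $cm^{1-2\beta_2}$, and the prediction risk is at least $cm^{-2r}$. These are the required orders.

*Upper bounds.* Write $\rho=\rho_{n,N}$. By Lemma A.1(c),

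$$K\le C(\rho^{-1/r}+\log n)\le Cn^{1/(2r+1)}.$$

So if $N<3$ or $K>n/2$, then $\rho\ge c$ and $\hat g=0$ suffices. Otherwise (5) gives $\Omega^2\asymp N^{\beta_1}\min(N,\log n)$. In particular, $\Omega^{-s-1}\le C\rho$.

Let $g,g'\in\mathcal N$ be distinct, with slopes $b,b'$. Lemma A.1(b) and $|g-g'|_*\ge\rho$ give $\|b-b'\|^2\le C\rho^{-\beta_1/r}|g-g'|_*^2$. Put $\xi=(s+1)\beta_1/(2r)$, which is less than one by the restriction on $\beta_2$. Then $\rho^{-\beta_1/r}\le(N^{\beta_1}\log n)^\xi$. Also $\Omega\ge cN^{1/2}$ and $e^{e\ell}\le n^{\nu/2}$. Hence (11) yields

$$\mathrm E\,H(g,g')^2\le Cv_n,\qquad v_n=\{1+(n^\nu/N)^{1/2}\}\{1+N^{-(1-\xi)\beta_1}\log n\}.$$

We claim that

$$v_nK/n\le C\rho^2. \tag{16}$$

If $N>n^\nu$, then $v_n\le C$ and $K/n\le Cn^{-2r/(2r+1)}$, which gives (16).

If $N\le n^\nu$, then $\rho\ge N^{-(s+1)(\gamma+1)}\ge n^{-r/\{2(2r+1)\}}$, so $\rho^{-2-1/r}\le n^{1/2}$. Thus $K/n\le C\rho^2n^{-1/2}\log n$, while $v_n\le Cn^{\nu/2}\log n$. Since $\nu<1/4$, (16) follows again.

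By Chebyshev's inequality and (16), each block average is within $C\rho$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be that close with probability at most $e^{-K/8}$. Combine this with (10) and a union bound. Outside an event of probability $|\mathcal N|^2e^{-K/8}\le1/n$,

$$\Big|\hat H(g,g')-\Pr(A)\frac{\Gamma_P(g,g-g')}{|g-g'|_*}\Big|\le C\rho\quad\text{for all distinct }g,g'\in\mathcal N. \tag{17}$$

Choose $g^*\in\mathcal N$ with $|g^*-g_P|_*\le\rho$. By (17) and Lemma A.1(d), the criterion in Step 3 of Section 2.2 is at most $C\rho$ at $g^*$, and hence also at $\hat g$. Put $x=\|\hat g-g_P\|_P$. If $\hat g\ne g^*$, apply (17) to the pair $(\hat g,g^*)$ and use $\Pr(A)\ge1/2$:

$$cx^2-C\rho x\le\Gamma_P(\hat g,\hat g-g_P)+\Gamma_P(\hat g,g_P-g^*)=\Gamma_P(\hat g,\hat g-g^*)\le C\rho(x+\rho).$$

Thus $x\le C\rho$, which also holds if $\hat g=g^*$. On the exceptional event $x$ is bounded, and $1/n\le\rho^2$. Therefore $\mathrm E\,x^2\le C\rho^2$. Finally, Lemma A.1(a), (b) and Jensen's inequality give

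$$\mathrm E\|\hat\beta-\beta_P\|^2\le C\rho^{2\kappa}\asymp n^{-\frac{2\beta_2-1}{\beta_1+2\beta_2}}+\delta_{n,N}^{2\kappa}.\qquad∎$$
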